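# An Impossibility Result for Exemplar-Free Class-Incremental Learning, and the Number of Exemplars That Remedies It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exemplar-free class-incremental methods replace stored examples with a summary, such as a Gram matrix, a teacher network or a generative model. The hope is that on good frozen features some summary will match joint training. We prove that in general no efficient summary does, even when a linear head separates all classes with a margin. Our learner has full access to the current task and may keep any $B$ of its examples. It may also keep a summary of any polynomial size, subject only to a very weak differential-privacy condition that stops it from hiding further examples there. Assuming local pseudorandom generators, for every polynomial sample size and every $\eta>0$ there are separable streams of $T$ tasks in dimension $d$ on which every such polynomial-time learner with $B\le d^{1-\eta}$ has accuracy at most $1/T+o(1)$. This is the accuracy of remembering only the last task. With $B=O(d)$ random exemplars and no summary, accuracy is $99\%$. For learners that use the data through averages, as analytic and noisy-gradient methods do, we prove an exponential lower bound with no assumption. Up to logarithmic factors, their worst-case error with a random buffer is that of training on the buffer alone.

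## 1 Introduction

**Class-incremental learning (CIL)** presents classes in a sequence of tasks and asks for one classifier over all of them, with no task identity at test time. The reliable methods replay stored examples. Without them, regularization methods fall to about $1/T$ accuracy after $T$ tasks (van de Ven and Tolias, 2019), and training from scratch on a small buffer is hard to beat (Prabhu et al., 2020). **Analytic continual learning (ACL)** (Zhuang et al., 2022; McDonnell et al., 2023) avoids exemplars by freezing a backbone and accumulating the statistics of a ridge head. It reproduces joint ridge regression exactly, but ridge regression need not find a good linear classifier when one exists.

Sezer (2026) asks whether Neural Collapse geometry gives a better closed-form learner. That paper proves that Simplex ETF targets leave the predictions unchanged, and finds experimentally that equalizing weight norms helps under imbalance. Behind it lies the general question of the area. If the frozen features are good enough for a jointly trained linear head, can *some* exemplar-free method match that head? Earlier impossibility results for CIL concern particular families of methods, or charge for the size of the memory. They leave large summaries open, and generative models in particular have been proposed as the way out (Khademi Nori and Kim, 2024).

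We answer the question negatively and determine how many exemplars are needed. §3 shows that the threshold for arbitrary efficient learners is $d^{1\pm o(1)}$ exemplars, and that below it forgetting can be total. §4 removes the cryptographic assumption for learners that work with averages, and determines their worst-case error as a function of the buffer size. §5 gives the matching positive results. Appendix A compares these results with earlier work and credits the techniques we use.

## 2 Preliminaries

A *stream* consists of distributions $D_1,\dots,D_T$ over pairs $(\phi,y)$, where $\phi\in\mathbb R^d$ is a frozen feature vector. Each task has its own $m$ labels, so there are $K=Tm$ classes. *Accuracy* is the probability of correctly labelling a fresh example from a uniformly random task, and *error* is one minus accuracy. A stream is *$C$-separable* if there are integer vectors $W_y\in[-C,C]^d$ such that
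$$\phi^\top W_y\ \ge\ \phi^\top W_{y'}+1\qquad\text{for all } y'\ne y$$
on the support of every task. For $\phi\in\{0,1\}^d$ and constant $C$, the normalized margin is then $\Omega(1/d)$.

A large summary can contain the whole dataset, so any theorem about exemplars must say what counts as one. We use differential privacy (Dwork et al., 2006). A randomized map $M$ is *$(\varepsilon,\delta)$-private* if $\Pr[M(S)\in A]\le e^\varepsilon\Pr[M(S')\in A]+\delta$ for all events $A$ and all datasets $S,S'$ that differ in one example.

**Definition (Learner with budget $B$).** At task $t$ the learner receives its earlier records and a set $S_t$ of $N$ independent examples from $D_t$. Using fresh randomness, it outputs a record with three parts:

1. a *buffer* of at most $B$ examples of $S_t$ with their indices, chosen by any rule;
2. a *note* of $B$ arbitrary bits;
3. a *summary* $\sigma_t$ of any length, such that $S_t\mapsto\sigma_t$ is $(B,B/N)$-private for every value of the earlier records.

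Predictions are computed from all $T$ records and the test features. The learner is *efficient* if its updates and predictions are computed by randomized circuits of size polynomial in $d$.

Condition 3 is far weaker than a useful privacy guarantee, since $\varepsilon$ may be almost $d$. On Boolean features, ACIL's normalized statistics satisfy it after adding Laplace noise of scale $O(d^2/N)$. For $N\gg d^4$ this is below the sampling error $N^{-1/2}$. Likewise, a method that computes $Q$ bounded averages over the current task satisfies it after adding noise of scale $O(Q/N)$ to each. This includes regularization, distillation and generative replay, when trained on clipped noisy gradients.

For $z\in\{0,1\}^n$ and a tuple $e\in[n]^k$, write $z[e]\in\{0,1\}^k$ for the bits of $z$ at the positions in $e$.

**Assumption (Local pseudorandom generators).** For every constant $A$ there is a constant $k$ with the following property. For all large $n$ there are a predicate $P:\{0,1\}^k\to\{0,1\}$ and a list $E$ of $k$-tuples of distinct indices, with $n^A\le|E|\le\mathrm{poly}(n)$, such that for uniform $z$ no polynomial-size circuit distinguishes $(P(z[e]))_{e\in E}$ from uniform bits with non-negligible advantage.

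This is the standard assumption that a pseudorandom generator with polynomial stretch exists in $\mathsf{NC}^0$ (Goldreich, 2000; Applebaum and Kachlon, 2019; Jain et al., 2021). To put such a generator in the form above, compose it with itself, pad each output to exactly $k$ inputs, and keep the outputs that use the most frequent predicate.

## 3 The impossibility theorem

**Theorem 1 (Exemplars cannot be replaced).** *Assume local pseudorandom generators. Fix integers $T\ge2$ and $s\ge1$, and $\eta\in(0,1)$. There are constants $m$ and $C$, and for every large $d$ a distribution over $C$-separable streams on $\{0,1\}^d$ with $T$ tasks of $m$ classes, with the following property. Every efficient learner with $N\le d^s$ examples per task and budget $B\le d^{1-\eta}$ has expected accuracy at most*
$$\frac1T+o(1).$$

The running time and the summary size may be any polynomials, chosen after the distribution over streams. The final classifier need not be linear. In particular, no efficient learner with budget $d^{1-\eta}$ beats $1/T$ by a constant on all separable streams using $\mathrm{poly}(d,K,C)$ examples. The proof shows that the learner cannot even tell which task a test example came from.

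The order of the tasks matters in this construction, but letting the learner choose the order does not remove the obstruction.

**Corollary 2 (Either order).** *Under the same assumption, and for the same learners, there is a distribution over $C$-separable two-task streams on which the expected accuracy is at most $3/4+o(1)$ in both orders.*

All proofs are in Appendix C. The idea is that a new task reveals which statistic of the old data was needed. Each example carries a short encrypted message and points to a few bits of a secret string. In an old task the message equals those bits, and in a new task it differs from them. The labels of the new task expose the decryption key. Once a label fixes the message, the Hamming distance between the message and the secret bits is linear in the features, so a linear head separates the tasks.

Only the old examples reveal the secret bits to an efficient learner, and they arrive before the key. The main lemma shows that whatever a private summary retains about their messages is useless even after the key is disclosed. Finally, the stream uses almost $d$ independent secret strings, so a small buffer misses the one that the test example points to.

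## 4 Averages and the buffer-only learning curve

Analytic and gradient-based methods use the data through averages. For such methods no cryptography is needed.

An *averaging learner* may, during task $t$, submit any function $f(\phi,y)\in[-1,1]$. It receives $\mathbb E_{D_t}f$ plus independent noise uniform on $[-\tau,\tau]$. It asks at most $Q$ queries in total, each of which may depend on all earlier answers. It also receives and keeps $B$ independent examples of each task. Its time and memory are unlimited. This is the statistical query model of Kearns (1998), with the restriction that a task cannot be queried after it ends.

**Theorem 3 (Unconditional bound).** *For all integers $T,k\ge2$ and $J\ge1$, and all $\theta\in(0,1]$, there is a distribution over $k^{O(T)}$-separable streams with features in $\{0,\dots,k^2\}^d$ and*
$$d=TJ(2k+1)(4k+1)+T,\qquad m=k^2+1,$$
*on which every averaging learner has expected error at least*
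$$\theta\left(1-\frac1T-\frac{\theta TB}{J}-\frac{QTk\,2^{-k}}{\tau}\right).$$

Fix $T$ and take $J=\theta=1$ and $B=0$. Accuracy $1/T+0.01$ then requires $Q/\tau\ge2^{\Omega(\sqrt d)}$. The margin is inverse polynomial, so if all tasks could be queried at any time, running the perceptron on each pair of classes would succeed with $Q/\tau=\mathrm{poly}(d)$ (Blum et al., 1998). Sequential access alone thus creates an exponential gap.

**Corollary 4 (The buffer determines the error).** *Fix $T\ge2$ and $s\ge1$, and let $Q,1/\tau,B\in[1,d^s]$. Over separable streams in dimension $d$ with $O(\log^2d)$ classes, every averaging learner has worst-case expected error*
$$\Omega\!\left(\min\Big\{1,\ \frac{d}{B\log^2d}\Big\}\right).$$
*A linear head fitted to the buffer alone has expected error at most $(d/B)\,\mathrm{polylog}(d)$ on every such stream.*

For the usual analytic heads, even the noise is unnecessary.

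**Corollary 5 (Exact second-order statistics).** *For every $T\ge2$ there is a distribution over separable streams with $d=232T$ and $26$ classes per task on which every classifier computed from the exact population class frequencies, class means and class covariances has expected accuracy at most $1/T$.*

This covers ridge heads with any targets, any class weights and any post-processing of the fitted weights. It therefore includes compressed frames and equinorm rescaling, the two cases outside the invariance theorem of Sezer (2026).

## 5 Remedies

Theorem 1 combines three constraints: few exemplars, sequential access and efficiency. Removing any one of them makes the problem solvable.

**Proposition 6 (Each constraint is needed).** *Fix $T$, $m$ and $C$. There is an algorithm of each of the following kinds with expected accuracy at least $0.99$ on every $C$-separable stream on $\{0,1\}^d$:*

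*(i) an efficient learner that keeps $O(d)$ random examples per task and nothing else;*

*(ii) an efficient $(1,0)$-private algorithm that sees $O(d^2)$ examples of all tasks jointly;*

*(iii) an exponential-time learner that sees $O(d^2)$ examples per task and keeps only $(1,0)$-private summaries.*

Part (i) shows that the exponent of $d$ in Theorem 1 is optimal. The value $1/T$ is optimal too, because the algorithm of (ii), run on the last task alone with $N\gg d^2$, has accuracy at least $1/T-o(1)$. Part (iii) is private generative replay. It shows that a sufficient summary always exists, and that the obstacle is computational.

## 6 Conclusion

Linear separability of frozen features makes joint training easy, but it does not make exemplar-free continual learning feasible. In the worst case an efficient learner needs almost as many exemplars as it would need to retrain from the buffer alone. With polynomially fewer, it does no better than remembering one task. Guarantees for exemplar-free methods must therefore rest on more than the existence of a good linear head, for example on small within-class variance of the kind that Neural Collapse describes.

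## Appendix A. Related work

**Impossibility results for CIL.** Sezer (2026) treats target recodings of heads that are linear in their targets. Lesort et al. (2019) treat regularization methods. Khademi Nori and Kim (2024) prove infeasibility for discriminative modelling and feasibility for generative modelling, and Farquhar and Gal (2019) propose private generative replay. Proposition 6(iii) confirms that this route works in principle. Theorem 1 shows that it cannot be made efficient in general.

**Memory and memorization.** Knoblauch et al. (2020) study exactly optimal continual learning. Chen et al. (2022) prove that memory must grow linearly with the number of tasks for a constructed hypothesis class. Bounds on memory size do not distinguish exemplars from summaries, and our summaries may be much larger than the dataset. Brown et al. (2021) prove that memorization can be necessary with limited data, and Bun and Zhandry (2016) give a concept class that is efficiently learnable but not privately so. Those obstructions already apply to joint training. Ours disappears under joint training, by Proposition 6(ii).

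**Statistical queries.** The closest predecessor of §4 is Dagan and Feldman (2020). They prove an exponential lower bound for learning large-margin halfspaces from *non-adaptive* queries. Their result already limits analytic learners whose statistics are fixed in advance, and Corollary 5 is in the spirit of their moment matching. It does not cover methods that adapt to the current task, as gradient training does. Theorem 3 allows unlimited adaptivity and a buffer. A key that is learned too late to be queried appears in the masked parities of Kasiviswanathan et al. (2011). Hiding a parity behind quadratic inequalities follows Klivans and Sherstov (2007).

**Hardness of private release.** The row-by-row hybrid in the proof of Theorem 1 comes from the traitor-tracing lower bounds of Dwork et al. (2009) and Kowalczyk et al. (2016, 2018). These show that private summaries cannot answer certain cryptographic queries. Ullman and Vadhan (2011) prove hardness for simple queries when the summary must be synthetic data. Neither kind of result yields a linearly separable learning problem or a threshold for the buffer size.

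Our encryption scheme adapts the weak hash proof system of Hazay et al. (2013). The one-hot encoding of a local generator follows Daniely and Vardi (2021). The squaring argument in Lemma 9 appears in Dodis and Yu (2013) and in Kowalczyk et al. (2016).

## Appendix B. Limitations

The streams are worst-case constructions, and we make no claim about features produced by real backbones. In Theorem 1 the constants $m$ and $C$ are very large and depend on $s$ and $\eta$. In both constructions the separating weights grow exponentially with $T$, and the classes within a task need not be balanced.

The privacy condition must hold on all datasets. Theorem 1 therefore applies to slightly noisy versions of practical methods, and not to their noiseless finite-sample implementations. Theorem 3 assumes a random buffer, whereas Theorem 1 allows any selection rule. The bound $1/T$ is proved for one order of the tasks. For an order chosen by the learner we prove only Corollary 2.

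## Appendix C. Proofs

We write $\mathrm{negl}$ for a quantity bounded by $n^{-\omega(1)}$. Because the generator is secure against circuits, one such bound serves for all distinguishers of a given polynomial size. A standard hybrid argument extends security to polynomially many independent seeds. For large $n$ the predicate $P$ is exactly balanced, since its bias is both negligible and a multiple of $2^{-k}$. We identify $\{0,1\}^k$ with $\mathbb F_2^k$.

### C.1 The streams of Theorem 1

**Parameters.** Put
$$c=\lceil2/\eta\rceil,\qquad \kappa=cs+1,\qquad h=2\kappa+2,\qquad L=n^c,\qquad J=n^{c-1}.$$
Take $k,P,E$ from the assumption with $|E|\ge n^{2\kappa+1}$. Given $d$, let $n$ be the largest integer with $Tk(h+1)L\le d$. Spare coordinates are set to zero. Then $d=\Theta(n^c)$, so for large $n$,
$$R:=TN+1\le n^\kappa,\qquad B=O(J/n).\tag{1}$$

**Encryption.** For $l\in[h]$, $a\in[L]$ and $j\in[k]$, draw a uniform *pad seed* $b_{l,a,j}\in\{0,1\}^n$. For $e\in E$ define the pad
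$$G_{l,a}(e)=\big(P(b_{l,a,j}[e])\big)_{j\in[k]}\in\mathbb F_2^k.$$
To encrypt $u\in\mathbb F_2^k$ at $e$, draw shares $y_1,\dots,y_h\in\mathbb F_2^k$ uniformly subject to $\sum_ly_l=u$. The ciphertext $w$ has entries
$$w_{l,a}=y_l+G_{l,a}(e),\qquad l\in[h],\ a\in[L].$$

Also draw a uniform *pointer* $\alpha\in[L]^h$. Encryption does not use it. Decryption is
$$\mathrm{Dec}_\alpha(e,w)=\sum_{l}\big(w_{l,\alpha_l}+G_{l,\alpha_l}(e)\big).$$
The bits that decryption reads form the string
$$\lambda(e,w)=\Big((b_{l,\alpha_l,j}[e])_{l,j},\ (w_{l,\alpha_l})_l\Big)\in\{0,1\}^{hk(k+1)}.$$
Hence $\mathrm{Dec}_\alpha(e,w)=U(\lambda(e,w))$ for a function $U$ that depends only on $P$.

**Blocks.** Draw uniform *slot seeds* $z_1,\dots,z_J\in\{0,1\}^n$. A *block* is a triple $(\iota,e,w)$. The slot $\iota\in[J]$ and the tuple $e\in E$ are uniform, and $w$ encrypts a message $u$ at $e$. There are two kinds of block.

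- In a *locked* block, $u=z_\iota[e]$.
- In an *open* block, $u$ is uniform subject to $P(u)\ne P(z_\iota[e])$. In particular $u\ne z_\iota[e]$.

The features of a block are the $hLk$ bits of $w$ together with the indicators
$$\mathbf 1[\iota=\iota'\text{ and the $j$-th entry of $e$ is }v],\qquad \iota'\in[J],\ j\in[k],\ v\in[n].$$
This makes $k(h+1)L$ features.

**Tasks.** The stream has $T$ independent sets of secrets (pad seeds, pointer and slot seeds). An example consists of $T$ independent blocks, one for each set. In task $t$, blocks $1,\dots,t$ are open and the rest are locked. The label is $(t,\lambda(e,w))$, computed from block $t$. Thus $m=2^{hk(k+1)}$.

**Lemma 7 (Separability).** *Every such stream is $C$-separable for a constant $C=C(T,h,k)$.*

*Proof.* Each bit of $z_\iota[e]$ and of $\lambda(e,w)$ is a linear form in the block's features with coefficients in $\{0,1\}$. So is the constant $1$, which is the sum of the indicators with $j=1$. Let $\operatorname{dist}$ denote Hamming distance. For a fixed string $\lambda$, the function
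$$g_\lambda=2\operatorname{dist}\big(z_\iota[e],U(\lambda)\big)-1-2k\operatorname{dist}\big(\lambda(e,w),\lambda\big)$$
is therefore linear in the features, with integer coefficients bounded in terms of $h$ and $k$. It never exceeds $2k-1$.

If $\lambda\ne\lambda(e,w)$, then $g_\lambda\le-1$. If $\lambda=\lambda(e,w)$, then $U(\lambda)=u$, so $g_\lambda=-1$ on a locked block and $g_\lambda\ge1$ on an open block.

Give class $(t,\lambda)$ the score $(2k)^tg_\lambda$, evaluated on block $t$. On an example of task $t$, the true class scores at least $(2k)^t$. Classes of earlier tasks score at most $(2k)^{t-1}(2k-1)$. All other classes have negative scores. ∎

### C.2 Two lemmas

Fix an efficient learner, a task $t\ge2$ and a task $t'\in[T]$. Consider the experiment that draws a stream, trains the learner, draws a test example, and *accepts* if the predicted label belongs to task $t'$. We will compare a test example from task $t-1$ with one from task $t$. Their distributions differ only in block $t$, which is locked in the first case and open in the second.

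There are $R$ examples in all, with the test example last. Fix every block other than block $t$ in all of them, together with the secrets of those blocks. These values are hardwired into the distinguishers below, and all bounds are uniform in them. This also fixes every training label outside task $t$.

Call block $t$ of example $i$ *row $i$*. Write it as $(\iota_i,e_i,w_i)$, with message $u_i$. Training rows of tasks before $t$ are called *old*. They are locked, and all other training rows are open.

For an old row $i$, let $\beta_i$ be the probability that example $i$ enters the buffer when all old ciphertexts are replaced by independent uniform strings. This is a function of the slots and tuples of the old rows only, and
$$\sum_{i\text{ old}}\beta_i\le TB.\tag{2}$$

**Lemma 8 (Changing one old message).** *Fix arbitrary slots, tuples and messages for all rows, with $e_1,\dots,e_R$ distinct entries of $E$. Changing the message of one old row $i$ changes the acceptance probability by at most*
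$$2^k\big(\beta_i+B/N+6n^{-h/2}\big)+\mathrm{negl}.$$

*Proof.* Let $H_u$ be the experiment with $u_i=u$. Let $H_*$ be the experiment in which $w_i$ is instead a uniform string, and put $v=\mathrm{Dec}_\alpha(e_i,w_i)$. In $H_*$, the value $v$ is uniform and independent of the pointer, the pad seeds and the other ciphertexts.

*Step 1 (a uniform ciphertext).* We claim that $H_u$, and $H_*$ conditioned on $v=u$, have acceptance probabilities within $\mathrm{negl}$ of each other.

In both, the values $w_{i,l,\alpha_l}+G_{l,\alpha_l}(e_i)$ are uniform shares of $u$. The two differ only in the entries $w_{i,l,a}$ with $a\ne\alpha_l$, which are padded shares in the first and uniform in the second. The labels of task $t$ use only the seeds $b_{l,\alpha_l,j}$. All other pad seeds enter only through their pads.

We may therefore replace the pads $G_{l,a}$ with $a\ne\alpha_l$ by uniform strings, at negligible cost in each experiment. Since $e_i$ occurs in no other row, the two experiments then coincide. This proves the claim. Writing $X$ for the indicator of acceptance, we obtain
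$$\big|\Pr\nolimits_{H_u}[X=1]-\Pr\nolimits_{H_{u'}}[X=1]\big|\le2^k\,\Big|\mathbb E_*\big[(\mathbf 1[v=u]-\mathbf 1[v=u'])X\big]\Big|+\mathrm{negl}.\tag{3}$$

*Step 2 (the buffer).* Training on tasks before $t$ uses the pad seeds only through the pads. Replacing all pads by uniform strings makes the old ciphertexts independent and uniform. So in $H_*$, example $i$ enters the buffer with probability at most $\beta_i+\mathrm{negl}$. This bounds the contribution of that event to the expectation in (3).

*Step 3 (averaging over the pointer).* Work in $H_*$, and condition on the pad seeds and on all ciphertexts other than $w_i$. Consider the task that contains example $i$. Let $\sigma$ consist of its summary and all earlier records. Let $\nu$ consist of its buffer indices and its note. Three facts hold.

- The randomized map $w_i\mapsto\sigma$ is $(B,B/N)$-private.
- The variable $\nu$ takes at most $(2N+2)^B$ values.
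- The pointer $\alpha$ is uniform and independent of $(w_i,\sigma,\nu)$, because it is first used in the labels of task $t$.

If example $i$ is not in the buffer, the rest of the experiment depends on $w_i$ only through $(\sigma,\nu)$. Let $f_{\sigma,\nu}(\alpha)\in[0,1]$ be the probability that it accepts, and set $f_{\sigma,\nu}=0$ when $\nu$ lists $i$. Define
$$Z_{\sigma,\nu}(w)=\mathbb E_\alpha\Big[\big(\mathbf 1[\mathrm{Dec}_\alpha(e_i,w)=u]-\mathbf 1[\mathrm{Dec}_\alpha(e_i,w)=u']\big)f_{\sigma,\nu}(\alpha)\Big]\in[-1,1].$$
The remaining contribution to the expectation in (3) is $\mathbb E_*Z_{\sigma,\nu}(w_i)$.

*Step 4 (a tail bound for a fixed record).* Fix $\sigma$ and $\nu$, and let $w$ be uniform. Fourier inversion on $\mathbb F_2^k$ gives
$$Z_{\sigma,\nu}(w)=2^{-k}\sum_{\chi\ne1}\big(\chi(u)-\chi(u')\big)Y_\chi,\qquad Y_\chi=L^{-h}\sum_{\alpha\in[L]^h}f_{\sigma,\nu}(\alpha)\prod_{l=1}^h\xi_{l,\alpha_l}.$$
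Here $\chi$ ranges over the nontrivial characters and $\xi_{l,a}=\chi(w_{l,a}+G_{l,a}(e_i))$. For each $\chi$ the $\xi_{l,a}$ are independent uniform signs. Distinct pointers give distinct monomials, so $\|Y_\chi\|_2\le L^{-h/2}$.

Bonami's inequality states that a polynomial $Y$ of degree $h$ in independent uniform signs satisfies $\|Y\|_q\le(q-1)^{h/2}\|Y\|_2$ for all $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking $q=J$ gives
$$\|Z_{\sigma,\nu}\|_J\le2(J/L)^{h/2}=2n^{-h/2}.$$
By Markov's inequality,
$$\Pr_w\big[|Z_{\sigma,\nu}(w)|>6n^{-h/2}\big]\le3^{-J}.\tag{4}$$

*Step 5 (privacy).* Call $(\sigma,w)$ *bad* if $|Z_{\sigma,\nu}(w)|>6n^{-h/2}$ for some $\nu$. Write $\sigma(w)$ for the value of $\sigma$ when $w_i=w$. For each $w$, apply privacy to the neighbouring datasets with $w_i=w$ and $w_i=0$, and then average over $w$:
$$\Pr[(\sigma(w),w)\text{ is bad}]\le e^B\Pr[(\sigma(0),w)\text{ is bad}]+\frac BN\le e^B(2N+2)^B3^{-J}+\frac BN.$$
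The second inequality uses (4), a union bound over $\nu$, and the independence of $\sigma(0)$ and $w$. By (1), $B\log(2N+2)=o(J)$, so the first term is negligible. Hence
$$\mathbb E_*|Z_{\sigma,\nu}(w_i)|\le6n^{-h/2}+B/N+\mathrm{negl}.$$
Together with Step 2 and (3), this proves the lemma. ∎

The *erased experiment* is the original one, except that every old row with $\iota_i=\iota_R$ encrypts the message $0$.

**Lemma 9 (Hiding the test slot).** *In the erased experiment, the acceptance probabilities for a locked and for an open test row differ by $O(n^{-1/2})$.*

*Proof.* Condition on all slots and on all slot seeds other than $z:=z_{\iota_R}$. Among $2R$ independent uniform entries of $E$, a repetition has probability at most $2R^2/|E|\le2/n$. So the following holds.

(∗) Replacing the bits of up to $2R$ independent samples $(e,P(z[e]))$ by independent uniform bits changes the acceptance probability of a polynomial-size circuit by $O(1/n)$.

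Let $\zeta=(e_i,P(z[e_i]))_{i<R}$. In the erased experiment, the only training rows that use $z$ are open, and they use only the bit $P(z[e_i])$. So the experiment can be run efficiently from $\zeta$, the test tuple $e$ and the test message $u$. Let $F(\zeta,e,u)$ be its acceptance probability. Let $F^\circ(e,u)$ be the mean of $F$ over $\zeta$ when the bits of $\zeta$ are uniform, and let $p^\circ$ be the mean of $F^\circ$ over independent uniform $e$ and $u$. We show that both probabilities are close to $p^\circ$.

*Open test row.* The message is uniform on $P^{-1}(1-P(z[e]))$. Apply (∗) to all $R$ bits. Since $P$ is balanced, the message becomes uniform and independent of the rest. The acceptance probability is therefore $p^\circ+O(1/n)$.

*Locked test row.* Define
$$\Delta(z,e,u)=\mathbb E[F(\zeta,e,u)\mid z]-F^\circ(e,u).$$
Fix $e$ and $u$, and let $\zeta,\zeta'$ be independent given $z$. Then
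$$\mathbb E_z\Delta^2=\mathbb E[F(\zeta,e,u)F(\zeta',e,u)]-2F^\circ(e,u)\,\mathbb EF(\zeta,e,u)+F^\circ(e,u)^2.$$
The first term is the probability that two runs, on $\zeta$ and on $\zeta'$, both accept. Applying (∗) to the first two terms gives $\mathbb E_z\Delta^2=O(1/n)$.

The acceptance probability is
$$\mathbb E_{z,e}F^\circ(e,z[e])+\mathbb E_{z,e}\Delta(z,e,z[e]).$$
The first term equals $p^\circ$, because $z[e]$ is uniform for every $e$. The second has absolute value at most $\mathbb E_e\sum_u\mathbb E_z|\Delta(z,e,u)|=O(2^kn^{-1/2})$. ∎

### C.3 Proof of Theorem 1

Separability is Lemma 7. For either kind of test row, we compare the original and erased experiments.

The tuples are distinct except with probability $O(1/n)$. Condition on all slots, tuples and messages. These are independent of the pointer and the pad seeds. Apply Lemma 8 in turn to each old row with $\iota_i=\iota_R$. The test slot is uniform and independent of the slots and tuples of the old rows. By (1) and (2), the expected total change is at most
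$$\frac{2^k}{J}\,\mathbb E\sum_{i\text{ old}}\Big(\beta_i+\frac BN\Big)+O(Rn^{-h/2})+O(1/n)\le\frac{2^{k+1}TB}{J}+O(1/n)=O(1/n).$$

Let $\pi_t(t')$ be the probability of predicting a label of task $t'$ on a test example from task $t$. The last bound and Lemma 9 give $|\pi_t(t')-\pi_{t-1}(t')|=O(n^{-1/2})$ for all $t\ge2$ and all $t'$. The expected accuracy is therefore at most
$$\frac1T\sum_t\pi_t(t)\le\frac1T\sum_t\pi_1(t)+O(n^{-1/2})=\frac1T+O(n^{-1/2}).\qquad∎$$

### C.4 Proof of Corollary 2

Take two independent streams from Theorem 1 with $T=2$, dimension $\lfloor d/2\rfloor$ and parameters $s+1$ and $\eta/2$. Place them on disjoint coordinates with disjoint labels. Swap the two tasks of the second stream, and mix the streams with equal weights. The mixture is separable, because the true score in Lemma 7 is positive and the other stream's scores are zero.

In either order, one stream arrives in its hard order. A learner for the mixture gives a learner for that stream, as follows. The new learner samples the other stream's secrets itself. It replaces each training example, with probability $1/2$, by a fresh example of the other stream, and runs the given learner. It stores these secrets, positions and examples in its summary. They are independent of its data, so the budget is unchanged.

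By Theorem 1, accuracy on the hard half is at most $1/2+o(1)$. Overall accuracy is thus at most $3/4+o(1)$. ∎

### C.5 Proof of Theorem 3

**Blocks.** A block is now a pair $(x,z)\in\{0,\dots,k\}^{2k}\times\{0,1\}^{2k}$. Its secrets are two $k$-subsets $S,V\subset[2k]$ and a mask $c\in\{0,1\}^{2k}$, all uniform and independent. Put
$$p(x)=\sum_{i\in S}x_i\in\{0,\dots,k^2\},\qquad q(z)=\sum_{i\in V}(z_i\oplus c_i)\in\{0,\dots,k\}.$$
Both are affine functions. A bar denotes the residue modulo $k+1$, taken in $\{0,\dots,k\}$.

Let $\mu_S$ be the law of $x$ obtained by drawing $u\sim\mathrm{Bin}(k,1/2)$ and then a uniform $x$ with $\bar p(x)=u$. In both kinds of block, $x\sim\mu_S$.

- In a *locked* block, $z$ is uniform subject to $q(z)=\bar p(x)$.
- In an *open* block, $z$ is uniform subject to $q(z)-\bar p(x)$ being odd.

The *reference law* of a locked block is the uniform law on pairs. That of an open block is $\mu_S\otimes\mathrm{Unif}$. The *gap* of a function is its mean under the true law minus its mean under the reference law.

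**Lemma 10 (Gaps are small).** *Let $f(x,z)\in[-1,1]$ be fixed. For a locked block and any $V,c$, the mean of $|\mathrm{gap}|$ over $S$ is at most $2k2^{-k}$. For an open block and any $S,c$, the same bound holds for the mean over $V$. The locked gap is zero if $f$ depends on fewer than $k$ coordinates of $x$. The open gap is zero if $f$ depends on fewer than $k$ coordinates of $z$.*

*Proof.* Let $\omega$ be a primitive $(k+1)$-th root of unity. For uniform $z$, the value $q(z)$ is $\mathrm{Bin}(k,1/2)$. So the density of the locked law with respect to its reference is
$$(k+1)\,\mathbf 1[q(z)=\bar p(x)]=\sum_{a=0}^k\omega^{a(p(x)-q(z))}.$$
Put $\hat f_z(v)=\mathbb E_x[f(x,z)\omega^{v\cdot x}]$ with $x$ uniform. Then
$$\mathrm{gap}=\sum_{a=1}^k\mathbb E_z\big[\omega^{-aq(z)}\hat f_z(a\mathbf 1_S)\big],\qquad|\mathrm{gap}|^2\le k\sum_{a=1}^k\mathbb E_z|\hat f_z(a\mathbf 1_S)|^2.$$
The frequencies $a\mathbf 1_S$ are distinct for distinct pairs $(a,S)$. Parseval's identity gives $\sum_S|\mathrm{gap}|^2\le k$.

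The density of the open law with respect to its reference is $1-(-1)^{\bar p(x)+q(z)}$. Up to sign, the gap is the Fourier coefficient at $V$ of the function
$$z\mapsto\mathbb E_{x\sim\mu_S}\big[(-1)^{\bar p(x)}f(x,z)\big]\in[-1,1].$$
Hence $\sum_V|\mathrm{gap}|^2\le1$.

In both cases the mean of $|\mathrm{gap}|$ is at most $\big(k/\binom{2k}k\big)^{1/2}\le2k2^{-k}$, using $\binom{2k}k\ge4^k/(2k+1)$. The last two claims hold because every frequency above has support of size $k$. ∎

**Tasks.** Draw independent secrets for every slot $\iota\in[J]$ and every block position $j\in[T]$. With probability $\theta$, an example of task $t$ is *hard*. It then has a uniform slot $\iota$ and $T$ independent blocks drawn with that slot's secrets. Blocks $1,\dots,t$ are open and the rest are locked. The label is $(t,p(x))$, computed from block $t$.

The feature vector has one group of coordinates for each pair of a slot and a position. Group $(\iota,j)$ holds the $\binom{4k+2}2=(2k+1)(4k+1)$ monomials of degree at most two in block $j$. The groups of other slots are zero.

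There are also $T$ further coordinates, which are zero on hard examples. With probability $1-\theta$, an example of task $t$ is the $t$-th of these unit vectors, with label $(t,0)$.

**Separability.** For $\lambda\in\{0,\dots,k^2\}$ put
$$g_\lambda=2\big(q(z)-\bar\lambda\big)^2-1-2k^2\big(p(x)-\lambda\big)^2.$$
This is at least $1$ if the block is open and $p(x)=\lambda$. It is at most $-1$ otherwise, and it never exceeds $2k^2-1$. In each slot, give class $(t,\lambda)$ the score $(2k^2)^tg_\lambda$, evaluated on block $t$. As in Lemma 7, the true class wins by at least $1$. The scores are linear in the features, with integer weights of size $k^{O(T)}$. The remaining examples are handled by giving class $(t,0)$ weight $1$ on the $t$-th further coordinate.

**The lower bound.** Condition on the test example being hard, with slot $\iota^*$. The probability that some buffered example is hard with slot $\iota^*$ is at most $\theta TB/J$. Suppose there is none, and condition on the buffer and on the secrets of all other slots. The secrets $(S_j,V_j,c_j)_{j\le T}$ of slot $\iota^*$ are still uniform and independent.

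Consider the *reference run*, in which queries are answered as if every block in slot $\iota^*$ had its reference law, with labels computed as before. Answers during task $t$ then depend on these secrets only through $S_1,\dots,S_t$. So a query $f$ asked during task $t$, together with $S_1,\dots,S_t$, is independent of all the $V_j$ and $c_j$ and of $S_{t+1},\dots,S_T$.

Pass from the reference mean of $f$ to its true mean by switching one block at a time. Switching block $j$ contributes $\theta/J$ times the gap of a function $f_j$, obtained by averaging $f$ over the other blocks. If $j>t$, then $f_j$ is independent of $(S_j,V_j,c_j)$. If $j\le t$, then $(f_j,S_j)$ is independent of $(V_j,c_j)$. By Lemma 10, the two means of $f$ differ by at most $2Tk2^{-k}$ in expected absolute value.

Uniform laws on two intervals of length $2\tau$, with centres $\Delta$ apart, are at total variation distance at most $\Delta/(2\tau)$. Couple the true and reference runs query by query. They then differ with probability at most $QTk2^{-k}/\tau$.

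The reference run is independent of the masks. Condition on it and on all the $S_j$ and $V_j$. In a test block of either kind, the law of $(x,z\oplus c_j)$ does not depend on $c_j$. So, averaged over $c_j$, the vector $z$ is uniform and independent of $x$. The test blocks therefore have the law $\bigotimes_j(\mu_{S_j}\otimes\mathrm{Unif})$ for every task. The classifier from the reference run thus names the right task with probability at most $1/T$.

The error on hard examples is consequently at least $1-1/T-\theta TB/J-QTk2^{-k}/\tau$. Hard examples have probability $\theta$, which proves the theorem. ∎

### C.6 Proofs of Corollaries 4 and 5

We use one fact about linear heads. Whether $W\in\mathbb R^{d\times K}$ ranks the true label of an example strictly first is determined by $K-1$ linear inequalities in $W$. Counting the sign patterns of a hyperplane arrangement shows that these error indicators form a class of VC dimension $v=O(dK\log K)$.

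*Proof of Corollary 4.* Take $k=\lceil3s\log_2d\rceil$. Let $J=\Theta(d/\log^2d)$ be as large as the dimension allows, padding with zeros, and let $\theta=\min\{1,J/(4TB)\}$. Then $QTk2^{-k}/\tau=o(1)$, and Theorem 3 gives error at least $\theta(1/4-o(1))$.

For the upper bound, linear programming finds a head consistent with the buffer. By the VC bound for consistent hypotheses (Blumer et al., 1989), its expected error on each task is $O(v\log(2B)/B)$. ∎

*Proof of Corollary 5.* Take $k=5$ and $J=\theta=1$, so that $d=232T$ and $m=26$. The given statistics are determined by the means of functions of the form "a label indicator times a monomial of degree at most $4$ in the block coordinates". By the last part of Lemma 10, applied one block at a time, these means equal their reference values. They are therefore independent of the masks, and the averaging over masks in §C.5 applies unchanged. ∎

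### C.7 Proof of Proposition 6

Here $v=O(d)$. So $O(d)$ examples per task make the empirical and true errors of all linear heads agree to within any prescribed constant, with any prescribed constant probability.

(i) Keep that many examples, and find a consistent head by linear programming.

(ii) Consider the loss
$$\max\Big\{0,\ 1+\max_{y'\ne y}\phi^\top(W_{y'}-W_y)\Big\}.$$
It is convex and $\sqrt{2d}$-Lipschitz, and it dominates the error indicator. It vanishes on the whole support at some point of the ball $\|W\|_F\le C\sqrt{dK}$.

For convex $G$-Lipschitz losses on a ball of radius $D$ in $\mathbb R^p$ and $M$ examples, Bassily et al. (2014) give a polynomial-time $(1,0)$-private algorithm whose expected excess average empirical loss is $O(pGD/M)$. Here this is $O(d^2/N)$, which is small enough once $N$ is a large multiple of $d^2$.

(iii) Blum et al. (2013) give an exponential-time $(1,0)$-private algorithm with the following guarantee. For predicates of VC dimension $v$ on a universe $\mathcal X$, any constant $\xi>0$ and $O_\xi(v\log|\mathcal X|)$ examples, it outputs a synthetic dataset that preserves every predicate's mean to within $\xi$, with probability at least $1-\xi$.

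Apply it to each task and to the error indicators of linear heads, for which $v\log|\mathcal X|=O(d^2)$. Keep the synthetic datasets as the summaries, and finally choose by exhaustive search the head with the least synthetic error. The separating head has synthetic error at most $\xi$, so the chosen head has empirical error at most $2\xi$. A small enough $\xi$ gives the claim. ∎
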